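# Optimal ABR Flow Control with Large Targets and Long Delays: A Critical Delay and the Price of Multilevel Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve to leading order the flow control problem of Bhatnagar, Fu and Marcus when the target queue length $N$ and the feedback delay $D$ are both large. The model is one exponential server with Markov modulated cross traffic and a buffer of size at least $2N$. The cost is the mean distance of the queue length from $N$. The minimum over all history dependent policies is asymptotic to $\gamma\sqrt{\min(D,D^*)}$, where $\gamma$ is explicit and $D^*$ is an explicit multiple of $N^{4/3}$. Below $D^*$ a predictor is asymptotically optimal. Above $D^*$, so is an open loop policy that periodically empties the queue and refills it. For buffers of order $N$, multilevel feedback policies come within a constant factor of the optimum however long the delay is, if the feedback interval may be chosen and the rule need not be monotone. When $1\ll D\ll N$, no multilevel policy is asymptotically optimal.

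**Key Words** Rate based flow control, delayed feedback, multilevel policy, asymptotic optimality.

## 1 Introduction

A source using the available bit rate (ABR) service adjusts its rate to a queue that it sees only after a delay. The state of the resulting decision problem includes every rate issued during the last round trip, so exact dynamic programming is practical only for short delays. Threshold structure has been established in queueing models with delayed information [2], [3], [13]. Predictors in the style of Smith [16] have been used for fluid models [15]. Altman, Başar and Srikant [1] found optimal controllers for arbitrary delays and quadratic cost, after linearizing the queue so that it may become negative. To our knowledge, the optimal cost of tracking a target with a nonnegative queue under long delays has not been determined, even in order of magnitude.

Bhatnagar, Fu and Marcus [4] keep the true queue and minimize the mean distance of its length from a target $N$. They restrict attention to multilevel policies, in which the rate is a step function of the last reported queue length, and tune the rates by stochastic approximation. Their theorem concerns convergence to a neighborhood of the critical points within this class. In their experiments the tuned policies beat the best constant rate at every delay tried. This leaves two questions. What is the best that any policy can do? How much is lost by using a multilevel policy?

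We answer the first question with the exact constant, as $N$ and the delay $D$ tend to infinity at arbitrary relative rates, for buffers of size at least $2N$. The optimal cost grows like $\sqrt D$ up to a critical delay $D^*$ of order $N^{4/3}$, and then stops growing. Beyond $D^*$ observations have no value to leading order: the source does as well by emptying the queue, which tells it the queue length without any report. One might expect linearization to be harmless whenever $D\ll N^2$, since a predictor then rarely lets the queue empty. In fact it gives the wrong order of the optimal cost throughout $N^{4/3}\ll D\ll N^2$.

For the second question we prove two results. If the buffer is also at most a fixed multiple of $N$, multilevel policies lose only a constant factor, uniformly in the delay. For long delays our policy is nonmonotone and uses a feedback interval of order $N$. It makes an emptying and refilling pulse copy itself once per round trip. On the other hand, when $1\ll D\ll N$ the factor is bounded away from one, whatever the levels and the feedback interval.

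The closest long delay results concern lost sales inventory, where constant orders become optimal as the lead time grows [10], [19]. Those proofs use convexity properties of a linear holding cost. For the tracking cost the conclusion fails: with $N$ large and $D\to\infty$, constant rates lose a factor of at least order $N^{1/3}$. Hassin and Ravner [11] study the benefit of remembering past admissions when the queue is never observed. Using a boundary to remove uncertainty is familiar from sensorless manipulation [8], and the BBR protocol periodically drains queues to measure propagation delay [5]. The loss from a *linear* delayed gain can be read from the variance formula in [12], and a need for internal models in deterministic delayed control is shown in [18]. Our lower bound for multilevel policies covers arbitrary nonlinear rules in the stochastic queue.

Section 2 gives the model and the theorems. Section 3 describes the policies, and Section 4 lists extensions and open questions. All proofs are in the Appendix.

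## 2 The Optimization Problem

The node has a buffer of size $B$, where $2N\le B\le\infty$. Its queue length is $q(t)$, with $q(0)=0$. Potential departures form a Poisson process $S$ of rate $\mu$. The uncontrolled arrivals $A^u$ form an independent Markov modulated Poisson process with mean rate $\bar\lambda_u$, whose modulating chain $X$ is finite and irreducible. The controlled arrivals $A^c$ reach the node with intensity $\lambda_c(t)\in[\lambda_{\min},\lambda_{\max}]$. These traffic parameters are fixed throughout.

**Assumption (A)** The available bandwidth $\lambda_0=\mu-\bar\lambda_u$ satisfies $0<\lambda_{\min}<\lambda_0<\lambda_{\max}$.

Write $u(t)=\lambda_c(t)-\lambda_0\in[-a,b]$, where $a=\lambda_0-\lambda_{\min}$ and $b=\lambda_{\max}-\lambda_0$, and put $v=\min(a,b)$. Let $D\ge1$ be the sum of the backward and forward delays. Let $\mathcal F_t$ be the complete history up to time $t$, including $X$ and any independent randomization. A policy is *admissible* if $u$ is progressively measurable for the filtration $(\mathcal F_{(t-D)^+})$. Its cost is

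$$J=\limsup_{H\to\infty}\frac1H\int_0^H E|q(t)-N|\,dt. \tag{2.1}$$

In [4] the target is called $N_0$ and the cost is read on a time grid. A grid of bounded mesh changes $J$ by $O(1)$, which affects none of our results.

A *multilevel policy* consists of a feedback interval $F>0$ and a function $f$ from queue lengths to $[-a,b]$. It sets $u=0$ on $[0,D)$ and

$$u(t)=f(q(nF)),\qquad nF+D\le t<(n+1)F+D. \tag{2.2}$$

This is the class of [4], with the thresholds and the interval (called $F_b$ there) left free. Let $J^*$, $J^{\rm ML}$ and $J^{\rm const}$ be the infima of $J$ over admissible policies, multilevel policies and constant rates. Define

$$\sigma^2=\mu+\lambda_0+\lim_{t\to\infty}\frac{\operatorname{Var}A^u(t)}{t},\qquad \gamma=\sigma\sqrt{\frac2\pi},$$

$$K=\frac1{2a}+\frac1{2b},\qquad D^*=\Big(\frac{3KN^2}{\gamma}\Big)^{2/3}. \tag{2.3}$$

**Theorem 2.1** Under Assumption (A), as $\min(N,D)\to\infty$, uniformly in $2N\le B\le\infty$,

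$$J^*=(1+o(1))\,\gamma\sqrt{\min(D,D^*)}.$$

This value is attained asymptotically by the predictor policy of Section 3 if $D\le D^*$, and by the open loop flushing policy if $D\ge D^*$.

**Theorem 2.2** Fix $\kappa\ge2$. Under Assumption (A) there are $c,C>0$ such that, for all large $N$, all $2N\le B\le\kappa N$ and all $D\ge1$,

$$J^{\rm ML}\le C\min(\sqrt D,\,N^{2/3}),\qquad J^{\rm const}\ge cN.$$

Three distinct rates suffice for the first bound. In particular, $J^{\rm ML}/J^*$ stays bounded as $\min(N,D)\to\infty$.

**Theorem 2.3** Under Assumption (A) there is $c_*>0$ such that, if $D\to\infty$, $D/N\to0$ and $2N\le B\le\infty$, then

$$\liminf J^{\rm ML}/J^*\ge1+c_*.$$

**Remark** If both boundaries are deleted from the model, Step 1 of Lemma A.2 and the proof of Lemma A.3 give the optimal cost $(1+o(1))\gamma\sqrt D$. Linearization therefore predicts the correct optimum exactly when $\limsup D/D^*\le1$.

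## 3 The Policies

We call $0$ and $B$ the *walls*. The *fluid path* $y^s(t)$, $t\ge s$, starts at $q(s)$ and moves with velocity $u(t)$, except that it cannot cross a wall. It is known at time $s$ for all $t\le s+D$.

**The predictor policy.** Fix a sufficiently large constant $T$, and put $u=0$ on $[0,D)$. At time $nT$ compute

$$Y_n=y^{nT}(nT+D)-N.$$

On $[nT+D,(n+1)T+D)$ let $u$ be the point of $[-v,v]$ nearest to $-Y_n/T$. This uses only queue samples and the controller's own past decisions.

**The flushing policy.** Repeat the following cycle:

1. Drain with $u=-a$ for time $(N+N^{5/6})/a$.
2. Fill with $u=b$ for time $N/b$.
3. Hold with $u=0$ for time $D^*$.

The first two phases cost about $KN^2$, and holding for time $L$ costs about $\frac23\gamma L^{3/2}$. The cost per unit time is smallest at $L=D^*$, where it equals $\gamma\sqrt{D^*}$. Thus the critical delay is also the best flushing period.

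For example, take $\mu=1$, Poisson cross traffic of rate $0.1$ and source rates in $[0.1,3]$. Then $D^*\approx1.74N^{4/3}$ and $\gamma\sqrt{D^*}\approx1.49N^{2/3}$. These are large $N$ formulas, and they are not accurate at the value $N=10$ used in most experiments of [4].

**The pulse policy.** This multilevel policy is used when $B\le\kappa N$ and $D\ge C_0N^{4/3}$. Put $k=\lceil N^{1/3}\rceil$ and $w=k^2$. Choose $F$ and an integer $M$ with

$$D=(M-\tfrac12)F,\qquad 8\kappa N/v\le F\le16\kappa N/v.$$

Take $C_0$ large enough that $M\ge4k$, and put $G=\min(M,\lceil N^{2/5}\rceil)$. Let $\nu$ be the stationary queue length law under $u\equiv-a$, and let $j$ be the least integer with $\nu(q>j)\le1/k$. Define the trigger sets

$$\mathcal T_1=w\mathbb Z\cap[w,B-w],\qquad \mathcal T_2=8G\mathbb Z\cap[3N/2,\,B-\sqrt N].$$

The rule is

$$f(q)=\begin{cases}-a\quad\text{(drain)}&\text{if } q\in[0,j]\cup\mathcal T_1\cup\mathcal T_2,\\ N/F\quad\text{(fill)}&\text{for all other } q\le3N/4,\\ 0\quad\text{(hold)}&\text{for all other } q>3N/4.\end{cases} \tag{3.1}$$

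The half integer in $D/F$ puts each sample at the midpoint of an interval of constant rate. A drain is sampled near $0$, which orders another drain. The fill after it is sampled near $N/2$, which orders another fill. So the pair recurs $M$ intervals later.

The triggers occasionally create a pulse, and the cutoff $j$ occasionally destroys one. The two effects balance at about one pulse per $k$ intervals, a spacing of order $D^*$ in time. The set $\mathcal T_2$ restarts the system quickly if all pulses disappear.

## 4 Conclusions and Extensions

For large targets and delays, the problem of [4] is solved asymptotically by the better of two explicit policies, and (2.3) says which one to use.

Theorem 2.1 extends to a fixed number of sources, each with a nondegenerate rate interval. Take $D$ to be the shortest delay and $[\lambda_{\min},\lambda_{\max}]$ to be the range of the total rate. The total rate is admissible for this $D$, which gives the lower bound. For the upper bound, either the nearest source runs the predictor with a smaller $v$ while the others send at constant rates, or all sources flush together.

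We have not determined the exact asymptotic value of $J^{\rm ML}/J^*$. We also do not know whether monotone rules, or rules with a bounded feedback interval, can reach order $N^{2/3}$ at very long delays. Finally, (2.1) charges for idleness only through $|q-N|$. A separate large penalty on lost throughput would give a different problem.

## Appendix: Asymptotic Analysis

Positive constants $c,C$ may change from line to line. They depend only on the traffic parameters, and on $\kappa$ in the proof of Theorem 2.2. Throughout, $N$ is large and $W$ is an independent standard normal variable. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$.

Put $Z=q-N$, $A=A^c+A^u$ and $\xi(t)=A(t)-S(t)-\int_0^tu$. Then

$$Z(t)=Z(s)+\int_s^tu+\xi(t)-\xi(s)+I(s,t]-O(s,t], \tag{A.1}$$

where $I$ counts unused potential departures and $O$ counts lost arrivals. These two terms vanish unless $q$ touches a wall in $(s,t]$. Going back to the last time the queue was empty gives

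$$q(t)\le\sup_{s\le t}\Big(\int_s^tu+\xi(t)-\xi(s)\Big). \tag{A.2}$$

Let $\operatorname{osc}[s,t]$ be the supremum minus the infimum of $\xi$ on $[s,t]$.

For a stopping time $\tau$, call $[\tau,\tau+r]$ *committed* if $r$ and the restriction of $u$ to this interval are $\mathcal F_\tau$-measurable. The condition on $u$ is automatic if $r\le D$. Given $\mathcal F_\tau$, the streams $A^c,A^u,S$ are independent on a committed interval, and $A^c$ is Poisson there with known intensity.

**Lemma A.1** The following hold for every admissible policy.

(a) $P(\operatorname{osc}[\tau,\tau+r]\ge x\mid\mathcal F_\tau)\le C e^{-cx^2/(r+x)}$. In particular, the conditional second moment of this oscillation is at most $C(1+r)$.

(b) On a committed interval, the conditional law of $\xi(\tau+r)-\xi(\tau)$ is within $L^1$ Wasserstein distance $\omega(r)+|\int_\tau^{\tau+r}u|^{1/2}$ of the law of $\sigma\sqrt r\,W$. Here $\omega$ is a fixed nondecreasing function with $\omega(r)=o(\sqrt r)$.

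(c) $|q(t)-y^s(t)|\le\operatorname{osc}[s,t]$. Two fluid paths driven by the same $u$ never move apart.

(d) On a committed interval with $r\ge1$, the conditional probability that $q(\tau)+A(\tau,\tau+r]-S(\tau,\tau+r]$ is divisible by an integer $d\ge1$ is within $C/\sqrt r$ of $1/d$.

**Proof** (a) Solving the Poisson equation for $X$ writes $\xi$ as a bounded term plus a martingale. The martingale has bounded jumps, and its predictable variation grows at a bounded rate. A martingale started at zero, with jumps at most $h$ in size and predictable variation at most $V$, reaches $x$ with probability at most $\exp(-x^2/(2V+2hx))$ ([9]; in continuous time, [17, Lemma 2.1]). Apply this with both signs.

(b) Couple the controlled count with a Poisson count of mean $\lambda_0r$, so that the centered counts differ by at most $|\int u|^{1/2}$ in $L^1$. For $u=0$, the central limit theorem and bounded normalized second moments give Wasserstein convergence. It is uniform over the finitely many states of $X$.

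(c) Suppose $q(t)>y^s(t)$. Since the last time that $q\le y^s$, the queue has not been at $0$ and the fluid has not been at $B$. Hence their difference is at most an increment of $\xi$. The other sign is symmetric. The same argument without noise gives the second statement.

(d) Condition also on the arrivals. The Poisson mass function of $S(\tau,\tau+r]$ is unimodal with maximum at most $C/\sqrt r$. The masses of any two residue classes therefore differ by at most twice this maximum. □

We first prove the lower bound. Time spent away from the walls accumulates noise that no policy can cancel. A trip to a wall may erase that noise, but it costs at least as much as it saves.

**Lemma A.2** Let $\ell=\min(D,D^*)$. Then $J^*\ge(1-o(1))\gamma\sqrt\ell$.

**Proof** Fix $\epsilon\in(0,1/10)$ and a policy with $J\le\gamma\sqrt\ell$. Write $\langle V\rangle=H^{-1}\int_{2D^*}^HEV(t)\,dt$, with $H$ so large that $H^{-1}\int_0^HE|Z|\le2\gamma\sqrt\ell$. All error terms below are uniform in the policy and in such $H$.

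Call $t$ *calm* if $\operatorname{osc}[t-2D^*,t+D^*]\le\epsilon N$. This fails with negligible probability. For a given $t$, put $y=y^{t-\ell}$. Let $\tau$ be the last $s\in[t-\ell,t]$ with $|y(s)-N|\ge(1-\epsilon)N$, or $\tau=t-\ell$ if there is none. Put $\alpha(t)=t-\tau$. Since $\ell\le D$, the time $\tau$ is $\mathcal F_{t-\ell}$-measurable, and $[\tau,t]$ is committed.

Split the cost as $|Z|=\psi(Z)+(|Z|-2\epsilon N)^+$, where $\psi(x)=\min(|x|,2\epsilon N)$.

*Step 1: the noise.* If $t$ is calm, then $|Z|<N$ on $(\tau,t]$ by Lemma A.1(c). In that case (A.1) expresses $Z(t)$ as an $\mathcal F_\tau$-measurable quantity plus $\xi(t)-\xi(\tau)$.

Since $\psi$ is even and nondecreasing in $|x|$, and the normal density is symmetric and unimodal, for all $x$ and $s\ge0$ we have

$$E\psi(x+sW)\ge E\psi(sW)\ge s\sqrt{2/\pi}-\frac{s^2}{2\epsilon N}.$$

Lemma A.1(b) now gives

$$\langle\psi(Z)\rangle\ge\gamma\langle\sqrt\alpha\rangle-\frac{\sigma^2\ell}{2\epsilon N}-\omega(\ell)-\Big\langle\Big|\int_\tau^tu\Big|^{1/2}\Big\rangle-o(1).$$

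The fluid touches no wall on $(\tau,t]$, so $\int_\tau^tu=y(t)-y(\tau)$. Since $y$ is Lipschitz, averaging over an interval of length $\ell^{3/4}$ gives

$$\sup_{[t-\ell,t]}|y-N|\le\ell^{-3/4}\int_{t-\ell}^t|y-N|+C\ell^{3/4}.$$

By Lemma A.1(a),(c), the right side has average $O(\ell^{3/4})$. Also $\ell/N=o(\sqrt\ell)$. Therefore

$$\langle\psi(Z)\rangle\ge\gamma\langle\sqrt\alpha\rangle-o(\sqrt\ell). \tag{A.3}$$

*Step 2: the trips.* An *excursion* is a maximal interval on which $|Z|>2\epsilon N$. By Markov's inequality, excursions occupy an expected fraction $o(1)$ of the time. So times that lie in excursions, or are not calm, contribute $o(\sqrt\ell)$ to $\langle\sqrt\ell-\sqrt\alpha\rangle$.

Consider any other $t$ with $\alpha(t)<\ell$. Then $|Z(\tau)|\ge(1-2\epsilon)N$, so $\tau$ lies in an excursion that ends at some $t_e\le t$. Charge $\gamma(\sqrt\ell-\sqrt{\alpha(t)})\,dt$ to this excursion. Since $\alpha(t)\ge t-t_e$, one excursion is charged at most

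$$\gamma\int_0^\ell(\sqrt\ell-\sqrt r)\,dr=\frac{\gamma\ell^{3/2}}3\le KN^2.$$

Within the calm window, the change of $Z$ over any time $r$ lies in $[-ar-\epsilon N,\,br+\epsilon N]$, by Lemma A.1(c). Hence the graph of $|Z|-2\epsilon N$ lies above a triangle with apex at $\tau$, height $(1-5\epsilon)N$, and slopes $a$ and $b$. Its base lies in the charged excursion and its area is $(1-5\epsilon)^2KN^2$. Summing over the charged excursions gives

$$\langle(|Z|-2\epsilon N)^+\rangle\ge(1-5\epsilon)^2\gamma\langle\sqrt\ell-\sqrt\alpha\rangle-o(\sqrt\ell). \tag{A.4}$$

Add (A.3) and (A.4) and let $H\to\infty$. This gives $J\ge(1-5\epsilon)^2\gamma\sqrt\ell-o(\sqrt\ell)$, and $\epsilon$ is arbitrary. □

**Lemma A.3** If $D\to\infty$ and $D=o(N^2)$, the predictor policy has $J\le(1+o(1))\gamma\sqrt D$.

**Proof** On $[nT+D,(n+1)T+D]$ the path $y^{nT}$ moves toward $N$ and ends at distance $(|Y_n|-vT)^+$ from it. By Lemma A.1(c),

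$$|Y_{n+1}|\le(|Y_n|-vT)^++\operatorname{osc}[nT,(n+1)T].$$

Take $\theta=c_0/\sqrt T$ with $c_0$ small. By Lemma A.1(a),

$$Ee^{\theta|Y_{n+1}|}\le C_1\big(1+e^{-\theta vT}Ee^{\theta|Y_n|}\big),$$

where $C_1$ does not depend on $T\ge1$. Fix $T$ with $C_1e^{-\theta vT}\le1/2$. Then $\limsup_nEY_n^2\le C$.

For $t\in[nT+D,(n+1)T+D)$ we have $|Z(t)|\le|Y_n|+\operatorname{osc}[nT,t]$. Put $V=\sup_{[nT,t]}|Z|+\operatorname{osc}[nT,t]$. The supremum involves $O(D)$ of the variables $Y_m$ and an oscillation over time $O(D)$. Hence $EV^2\le CD$ for large $t$, and $P(V\ge N)=o(1)$.

On $\{V<N\}$ neither $q$ nor $y^{nT}$ touches a wall in $[nT,t]$. There

$$|Z(t)|\le|Y_n|+|\xi(t)-\xi(nT)|,\qquad \Big|\int_{t-D}^tu\Big|\le2V.$$

The last integral is always at most $CD$ in size, so $E|\int_{t-D}^tu|^{1/2}=o(\sqrt D)$. Also $E[|Z(t)|;V\ge N]\le CD/N=o(\sqrt D)$. Lemma A.1(b) on $[t-D,t]$ now gives $E|Z(t)|\le\gamma\sqrt D+o(\sqrt D)$. □

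**Lemma A.4** The flushing policy has $J\le(1+o(1))\gamma\sqrt{D^*}$.

**Proof** Let $x=N^{5/6}$, let $L\sim D^*$ be the cycle length, and let $t$ be the end of a drain phase. The integral $\int_{t-r}^tu$ is never positive. It is at most $-x$ for $r\ge x/a$, and at most $-ix$ for $r\ge iL$. By (A.2) and Lemma A.1(a),

$$Eq(t)\le C\sqrt x+\sum_{i\ge1}E\big(\operatorname{osc}[(t-(i+1)L)^+,t]-ix\big)^+\le C\sqrt x,$$

because $x^2/L$ is of order $N^{1/3}$.

Over the next cycle, compare $q$ with the fluid path started from $0$ at time $t$. By Lemma A.1(c), their expected distance is $O(\sqrt{D^*})$ throughout, and $O(\sqrt N)$ at the end $t'$ of the fill. Hence the fill and the next drain together cost $(1+o(1))KN^2$.

During the hold, $|Z(t'+r)|\le|Z(t')|+\operatorname{osc}[t',t'+r]$. A wall is therefore touched with probability $o(1)$. If none is touched, $Z(t'+r)=Z(t')+\xi(t'+r)-\xi(t')$. Lemma A.1(b) and the Cauchy–Schwarz inequality give

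$$E|Z(t'+r)|\le\gamma\sqrt r+o(\sqrt{D^*}).$$

So a cycle costs at most $(1+o(1))\big(KN^2+\frac23\gamma(D^*)^{3/2}\big)=(1+o(1))\gamma(D^*)^{3/2}$. □

**Proof of Theorem 2.1** Combine Lemmas A.2, A.3 and A.4. □

We turn to Theorem 2.2, starting with its two elementary parts.

**Lemma A.5** $J^{\rm const}\ge cN$, and a policy with two levels has $J\le C\sqrt D$.

**Proof** Let $u\ge0$ be constant and suppose $|Z(t)|\le N/2$. Lowering $u$ to $0$ and $q(t)$ to $\lceil N/2\rceil$ can only lower the queue. By the functional central limit theorem, with probability at least $c$ the noise then stays within $N/8$ of a line that rises by $N$ in time $N^2$. On this event $Z(t+N^2)\ge N/4$. The case $u\le0$ is symmetric. Thus

$$P(|Z(t+N^2)|\ge N/4)\ge cP(|Z(t)|\le N/2),$$

which gives $J\ge cN$.

For the second claim take $F=1$ and $\beta=v/\sqrt D$. Let $f=\beta$ below $N$ and $f=-\beta$ elsewhere. Let $s\le t$ be the start of the current sojourn of $Z$ in $[0,\infty)$ or in $(-\infty,0)$. From time $s+2D$ until $t$, the drift points toward the threshold. If $s>0$ then $|Z(s)|\le1$. If $s=0$ and $t$ is large, then $|Z(s)|\le\beta t/2$. So for large $t$,

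$$|Z(t)|\le1+4\beta D+\sup_{0\le r\le t}\big(|\xi(t)-\xi(t-r)|-\beta r/2\big).$$

Split the range of $r$ into intervals of length $\beta^{-2}$. By Lemma A.1(a), the supremum has mean at most $\sum_{i\ge0}Ce^{-ci}/\beta\le C\sqrt D$. □

It remains to show that the pulse policy costs $O(N^{2/3})$ when $D\ge C_0N^{4/3}$.

*Slot* $n$ is the interval $[(n-\frac12)F,(n+\frac12)F)$. Its *mode* is drain, fill or hold. Its sample $q_n=q(nF)$ determines the mode of slot $n+M$. Thus the modes of all slots up to $n+M-1$ are known at the start of slot $n$.

At slot starts, the queue length, the state of $X$ and the next $M$ modes form a finite Markov chain. The Cesàro averages of its laws converge to a stationary law, under which the mean cost equals $J$. We work with the corresponding two-sided stationary process.

Slot $n$ is a *death* if it is a drain slot and slot $n+M$ is not. It is a *birth* if it is not a drain slot and slot $n+M$ is.

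A stretch of at most $2k^2$ slots is now called *calm* if the oscillation of $\xi$ on it is at most $N/16$. Since $k^2F=O(N^{5/3})$, this fails with negligible conditional probability. Since $aF\ge8B$, Lemma A.1(c) gives two facts on a calm stretch.

- **(F1)** The samples of a drain slot and of the slot after it are at most $3N/4$.
- **(F2)** After a fill slot, $q\ge15N/16$ until the next drain slot. After two consecutive fill slots, $q\ge31N/16$ until the next drain slot.

**Lemma A.6** Given the history at the start of slot $n$:

(a) If it is a drain slot, it is a death with probability between $c/k$ and $2/k$.

(b) If it is not a drain slot, it is a birth with probability at most $1/(4G)$.

(c) If it is a hold slot that starts with $q\ge7N/4$, it is a birth with probability at least $c/G$.

(d) If slots $n,\dots,n+k-1$ are all hold slots, they contain a birth with probability at least $c/k$.

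**Proof** (a) By (A.2) and Lemma A.1(a), $\nu$ has an exponential tail, uniformly in $B$. So $j=O(\log N)$, and $\nu(\mathcal T_1\cup\mathcal T_2)$ is negligible. Balancing the crossings between $j$ and $j+1$ gives $\mu\nu(j+1)\ge\lambda_{\min}\nu(j)$. Since $\nu(q\ge j)>1/k$, it follows that $c/k\le\nu(q>j)\le1/k$.

Couple the system with a stationary copy that has $u\equiv-a$. Outside a negligible event, the modulating chains meet within time $F/4$. With common inputs from then on, the larger queue empties within a further $F/4$, again outside a negligible event. So the law of $q_n$ differs negligibly from $\nu$.

(b) Let $t=nF$ and $r=N^{9/10}$. Outside a negligible event, the slot is calm and $\operatorname{osc}[t-r,t]<\sqrt N$. Suppose that a wall is then touched in $[t-r,t]$. If it is $B$, then $q_n>B-\sqrt N$, because $u\ge0$. If it is $0$, the slot must be a hold slot, and $q_n<\sqrt N$. In neither case is $q_n$ a trigger. By Lemma A.1(d),

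$$P(q_n\in\mathcal T_1\cup\mathcal T_2)\le\frac1w+\frac1{8G}+\frac C{\sqrt r}=\frac{1+o(1)}{8G}.$$

It remains to show that $P(q_n\le j)=o(1/G)$. In a fill slot this probability is negligible. In a hold slot it is at most $CP(q^0(F/2)\le j)$, where $q^0$ starts empty and has $u=0$ and a stationary modulating chain. By the monotonicity argument of Loynes [14], $P(q^0(s)\le j)$ is nonincreasing in $s$.

From any level at most $j$, the process $I$ increases within time $(j+1)^2$ with probability at least $c$, by the central limit theorem. Therefore

$$\frac F2P(q^0(F/2)\le j)\le\int_0^{F/2}P(q^0(s)\le j)\,ds\le C(j+1)^2EI(0,F].$$

For $q^0$, the mean of $O(0,F]$ is negligible, so (A.1) and Lemma A.1(a),(c) give $EI(0,F]\le C\sqrt F$. The probability is thus $O(N^{-1/2}\log^2N)=o(1/G)$.

(c) Keep $t$ and $r$ as above. With probability at least $c$, the noise falls by at least $2\sqrt N$ between the start of the slot and $t-r$, while oscillating by at most $N/16$. Then $27N/16\le q(t-r)\le B-2\sqrt N$. By Lemma A.1(a),(d), the sample then lies in $\mathcal T_2$ with probability at least $1/(8G)-C/\sqrt r$.

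(d) Note that $kF$ is of order $w^2$. With probability at least $c$, within time $kF/2$ the noise moves by $3w$ toward the farther wall. The queue then visits a point $x\in\mathcal T_1$. Let $\tau$ be the first such visit.

Consider a sample time $\tau+r$ with $F\le r\le\epsilon w^2$, where $\epsilon$ is a small constant. For a large constant $C_2$, the following three steps apply.

1. With probability at least $1/2$, $|A(\tau,\tau+s]-\mu s|\le C_2\sqrt r$ for all $s\le r$.
2. Given such arrivals, $S(\tau,\tau+r]=A(\tau,\tau+r]$ with probability at least $c/\sqrt r$, by Stirling's formula.
3. Given this count, the points of $S$ are independent and uniform. With probability at least $1/2$, their counting function stays within $C_2\sqrt r$ of its chord.

The third step uses the bound $Ce^{-2z^2}$ of [6] for the probability that the empirical counting function of $m$ uniform points deviates from its mean by $z\sqrt m$.

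If $3C_2\sqrt\epsilon<1$, no wall is touched on these events, and the sample equals $x$. At least $ck$ of the $k$ samples are of this kind. So the number $V$ of births has $EV\ge ck/w=c/k$. Conditioning on the first birth and using (b) gives $EV\le(1+k/(4G))P(V\ge1)\le2P(V\ge1)$. □

**Lemma A.7** Suppose slots $n,\dots,n+M-1$ contain $m$ disjoint blocks of $2k$ consecutive slots with no drain slot, where $1\le m\le k$. Given the history at the start of slot $n$, these blocks or their translates by $M$ contain a birth with probability at least $cm/k$.

**Proof** If at least $m/2$ blocks have only hold slots in their first half, apply Lemma A.6(d) to those halves in succession.

Otherwise at least $m/2$ blocks have a fill slot in their first half. If such a block is calm and has no birth, then by (F2) the translate of its second half consists of hold slots. Apply Lemma A.6(d) to these translates in succession.

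In both cases the probability of no birth is at most $(1-c/k)^{m/2}$ plus a negligible term. □

Define the *age* $g_n=\inf\{i\ge0:\text{ slot }n-i\text{ is a drain slot}\}$, and write $g=g_0$.

**Lemma A.8** $E\min(g,G)\le Ck$ and $P(g\ge G)\le C/k$.

**Proof** Let $p_i=P(g\ge i)$, which is the probability that $i$ consecutive slots contain no drain slot. Fix a window of $i$ slots, where $4k\le i\le G$, and put $m=\lfloor i/(2k)\rfloor$. Let $R_s$ be the number of drain slots in its translate by $sM$. The value $R_0$ is known at the start of the window.

Let $0\le r\le c_1m$, with $c_1$ a small constant, and suppose $R_0=r$. At least $m/2$ disjoint blocks have no drain slot. By Lemma A.7, the window or its first translate has a birth with probability at least $cm/k$. The probability that one of the $r$ drain slots, or its first translate, is a death is at most $4r/k$. A birth with no such death forces $\max(R_1,R_2)>r$. By stationarity,

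$$\frac{cm}kP(R_0=r)\le2P(R_0\le r<R_1)=2P(R_1\le r<R_0).$$

The last event needs one death if $R_0=r+1$. If $R_0\ge r+2$, it needs two deaths among the first $r+2$ drain slots. Lemma A.6(a) therefore gives

$$P(R_0=r)\le\frac{C(r+1)}mP(R_0=r+1)+\frac{C(r+1)^2}{mk}. \tag{A.5}$$

Take $r=0$. If $R_0=1$, one half of the window has no drain slot. Hence

$$p_i\le\frac{Ck}i\,p_{\lfloor i/2\rfloor}+\frac Ci.$$

Sum this over $C_3k\le i\le G$, with $C_3$ large. The sum $\Sigma=\sum_{i=0}^Gp_i$ then satisfies $\Sigma\le C_3k+1+\Sigma/2+C\log G$. This proves the first claim.

For the second claim, suppose first that $G=\lceil N^{2/5}\rceil$. Take $i=G$, so that $m$ is of order $N^{1/15}$. For $r+1\le cm$, the first coefficient in (A.5) is at most $1/2$. Iteration gives $p_G\le2^{-\lfloor cm\rfloor}+C/k\le C/k$.

Now suppose $G=M$. The numbers $\pi_i=P(g=i)$ are nonincreasing, so $\pi_{M-1}\le1/M$. The event $g_{d+M}=M$ says that $g_{d+M-1}=M-1$ and that slot $d$ is a death. The first condition is known at the start of slot $d$. Hence $\pi_M\le2/(kM)$.

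Suppose $g_{d+i}=i$, where $i=3M+1+s\le k^2$ and $s\ge1$, and suppose slots $d,\dots,d+i$ are calm. By (F1), slots $d+M$ and $d+M+1$ are fill slots. By (F2), the $s$ slots starting with $d+2M+2$ are hold slots that start above $7N/4$. None of them is a birth. Lemma A.6(c) gives

$$\pi_i\le\pi_M(1-c/M)^s+\text{a negligible term}.$$

So $P(M\le g<k^2)\le C/k$, and $\pi_{k^2}$ is negligible.

Finally, by Lemma A.7 with $m=1$, from any history one of the next $3M$ slots is a drain slot with probability at least $c/k$. Therefore

$$\frac ck\,p_{k^2}\le3M\,P(g_{-1}\ge k^2,\ g_0=0)=3M\pi_{k^2}.$$

So $p_{k^2}$, which includes the event $g=\infty$, is negligible. □

Call slot $n$ *settled* if $1\le g_n<G$, slot $n-g_n+1$ is a fill slot, and the later slots up to $n$ are hold slots. Call it *unsettled* if it is neither settled nor a drain slot.

**Lemma A.9** Let $\eta$ be the probability that a slot is unsettled, and $\rho$ the probability that it is a drain slot. Then $\eta+\rho\le C/k$.

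**Proof** Condition on the history at the start of slot $n-G+1$, which determines all modes up to slot $n$. Suppose $g_n<G$, and consider a settled slot of age $i$ in $(n-g_n,n]$.

On a calm stretch, the queue stays in $[3N/16,17N/16]$ from a quarter of the way through the fill slot until this slot's sample. That period has length $(i-\frac34)F$. A birth then requires the sample to be divisible by $w$. By Lemma A.1(d), its conditional probability is at most

$$\frac C{\sqrt{iF}}+\frac2w. \tag{A.6}$$

Let $E_n$ be the event that $g_n<G$ and some slot in $[n-g_n,n]$ is a birth or a death. The death has probability at most $2/k$. Births at unsettled slots contribute at most $G\eta/(4G)$, by Lemma A.6(b). For settled slots, sum (A.6). Lemma A.8 then gives

$$P(E_n)\le\frac2k+\frac\eta4+E\Big[C\sqrt{g/F}+\frac{2g}w;\ g<G\Big]\le\frac\eta4+\frac Ck,$$

since $F$ is of order $k^3$ and $w=k^2$.

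Suppose $g_n<G$, neither $E_n$ nor $E_{n+M}$ occurs, and the two stretches of $G$ slots ending at $n$ and at $n+M$ are calm. Then $g_{n+2M}=g_{n+M}=g_n$. If $g_n\ge1$, put $d=n-g_n$. By (F1), slots $d+M+1$ and $d+2M+1$ are fill slots. By (F2), slots $d+2M+2,\dots,n+2M$ are hold slots. So slot $n+2M$ is not unsettled. It follows that

$$\eta\le p_G+2P(E_n)+C/k\le\eta/2+C/k,$$

and so $\eta\le C/k$.

By stationarity, births and deaths have the same probability. Since $P(g=i)\le\rho$ for every finite $i$, splitting at $i=1/\rho$ gives $E[g^{-1/2};g\ge1]\le3\sqrt\rho$. Lemma A.6(a),(b) and (A.6) now give

$$\frac{c\rho}k\le\frac\eta{4G}+C\sqrt{\frac\rho F}+\frac2w.$$

Multiplying by $k^2$ yields $c\,k\rho\le C(1+\sqrt{k\rho})$. Hence $\rho\le C/k$. □

**Proof of Theorem 2.2** By Lemma A.5, only the pulse policy remains. In a settled slot of age $g\ge2$, the fluid path started at the beginning of the preceding drain slot equals $N$. The modes involved are known at that starting time. By Lemma A.1(a),(c), the conditional mean of $|Z|$ in the slot is at most $C\sqrt{gF}$.

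All other slots have total probability at most $\eta+2\rho$, and $|Z|\le\kappa N$ always. Lemmas A.8 and A.9 give

$$J\le C\sqrt{kF}+CN/k\le CN^{2/3}.$$

The last assertion of the theorem follows from Theorem 2.1. □

We finally prove Theorem 2.3. An asymptotically optimal controller must cancel each fluctuation soon after seeing it. But the queue length records only the total of the recent fluctuations, and not when they occurred. We exploit this with a likelihood ratio for a perturbed service rate, in the spirit of score function methods (see [7]). The perturbation is taken to be imaginary, which keeps the ratio essentially bounded.

Assume $D\to\infty$ and $D=o(N)$. Consider any multilevel policy with $J\le2\gamma\sqrt D$. At sample times, the queue length, the state of $X$ and the last $\lceil D/F\rceil$ samples form a countable Markov chain. The Cesàro averages of its laws are tight because $J<\infty$, and any limit point is stationary.

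Take the corresponding two-sided process, and shift its sampling grid by an independent uniform phase, which we include in every $\mathcal F_t$. The result is stationary in continuous time, and $E|Z(0)|\le J$ by Fatou's lemma. Put

$$Y(t)=Z(t)+\int_t^{t+D}u,$$

which is $\mathcal F_t$-measurable.

Let $\mathcal B$ be the event that a wall is touched in $[-D,D]$. It requires $|Z(-D)|\ge N/2$ or $\operatorname{osc}[-D,D]\ge N/4$. Hence every $V\ge0$ with $E[V^2\mid\mathcal F_0]\le C$ satisfies

$$E[V;\mathcal B]\le C\sqrt D/N=o(D^{-1/2}). \tag{A.7}$$

Taking $V=(A(0,D]+S(0,D])/D$ shows that $I(0,D]+O(0,D]$ has mean $o(\sqrt D)$.

**Lemma A.10** For large $D$, $E|Y(0)|\ge c\sqrt D$, uniformly in $f$ and $F$.

**Proof** Let $\varphi$ be piecewise linear, with values $0,-1,0,1$ at the points $0,\frac14,\frac12,1$. It maps the uniform law on $[0,1]$ to the uniform law on $[-1,1]$. For $0\le s\le D$ define

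$$h(s)=\frac{\min(F,D-s)}F,\qquad \Omega(s)=\int_0^sh,\qquad \Phi(s)=\varphi\Big(\frac{\Omega(s)}{\Omega(D)}\Big).$$

Since $h$ is concave and nonincreasing, $h\le2\Omega(D)/D$. Hence $|\Phi'|\le8/D$.

Let $s_l$ denote the points of $S$. Define the complex martingale

$$\mathcal E(t)=e^{-\mathrm i\mu\sqrt D\,\Phi(t)}\prod_{0<s_l\le t}\big(1+\mathrm i\sqrt D\,\Phi'(s_l)\big),$$

and put $\zeta=\operatorname{Im}\mathcal E(D)$. Then $|\zeta|\le\exp(32S(0,D]/D)$, so every moment of $\zeta$ is bounded uniformly in $D$.

The variable $\zeta$ is independent of $\mathcal F_0$ and has mean zero. The Poisson generating functional gives $E[\zeta S(0,D]]=\mu\sqrt D\,\Phi(D)=\mu\sqrt D$. Since $[0,D]$ is committed,

$$E[\zeta(\xi(D)-\xi(0))]=-\mu\sqrt D. \tag{A.8}$$

We next show that the controller's response is almost uncorrelated with $\zeta$. Up to an $\mathcal F_0$-measurable term,

$$\int_D^{2D}u=\sum_sFh(s)f(q(s)),$$

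where $s$ runs over the sample times in $(0,D]$. Extend $f$ by zero to all integers, and replace $q(s)$ by

$$\tilde q(s)=q(s-D)+A(s-D,s]-S(s-D,s].$$

The two agree outside $\mathcal B$, and the weights $Fh(s)$ sum to at most $D$. By (A.7), the replacement changes $E[\zeta\int_D^{2D}u]$ by $o(\sqrt D)$.

In the term for $s$, the martingale property lets us replace $\mathcal E(D)$ by $\mathcal E(s)$. Condition on $\mathcal F_{s-D}$, on the arrivals in $(s-D,s]$, and on the count $n=S(s-D,s]$. This fixes $\tilde q(s)$. Since $[s-D,s]$ is committed, the $n$ points of $S$ are still independent and uniform. The conditional mean of $\mathcal E(s)$ is therefore

$$e^{-\mathrm i\mu\sqrt D\,\Phi(s)}\big(1+\mathrm i\Phi(s)/\sqrt D\big)^n.$$

Let $E^0$ denote expectation given that $0$ is a sample time, and define

$$\Psi(x)=\operatorname{Im}E^0\Big[f(\tilde q(0))\,e^{-\mathrm i\mu\sqrt D\,x}\big(1+\mathrm ix/\sqrt D\big)^{S(-D,0]}\Big].$$

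This function is odd, by complex conjugation. Sample times have intensity $1/F$, so stationarity gives

$$E\Big[\zeta\sum_sFh(s)f(\tilde q(s))\Big]=\int_0^Dh(s)\Psi(\Phi(s))\,ds=\frac{\Omega(D)}2\int_{-1}^1\Psi(x)\,dx=0. \tag{A.9}$$

Put $\Delta=\xi(D)-\xi(0)+\int_D^{2D}u$. By (A.8) and (A.9),

$$E[\zeta\Delta]=-\mu\sqrt D+o(\sqrt D).$$

On $\{S(0,D]\le2\mu D\}$ we have $|\zeta|\le e^{64\mu}$. The complement has probability at most $e^{-cD}$, so by Hölder's inequality it contributes $o(1)$. Hence $E|\Delta|\ge c\sqrt D$.

By (A.1), $Y(D)-Y(0)=\Delta+I(0,D]-O(0,D]$. Stationarity now gives $2E|Y(0)|\ge E|\Delta|-o(\sqrt D)$. □

**Proof of Theorem 2.3** By (A.1), $Z(D)$ equals $Y(0)+\xi(D)-\xi(0)$ up to an error that is $o(\sqrt D)$ in $L^1$. The same identity gives $E|\int_0^Du|\le C\sqrt D$.

The function $\chi(y)=E|y+\sigma W|$ is even, convex and strictly increasing on $[0,\infty)$, with $\chi(0)=\gamma$. Lemma A.1(b), Jensen's inequality and Lemma A.10 give

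$$\frac J{\sqrt D}\ge\frac{E|Z(D)|}{\sqrt D}\ge E\chi\Big(\frac{Y(0)}{\sqrt D}\Big)-o(1)\ge\chi(c)-o(1).$$

This holds uniformly over multilevel policies with $J\le2\gamma\sqrt D$. By Theorem 2.1, $J^*\sim\gamma\sqrt D$ in this regime. The claim follows with $1+c_*=\min(2,\chi(c)/\gamma)$. □
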